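# A weak maximum principle for consistency-enforced finite element approximations of Stokes flow on slowly varying meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Dirichlet data for Stokes flow usually carry a nonzero net flux, so the discrete continuity equation has to be modified before it can be solved. We prove that the modified lowest-order weak Galerkin scheme satisfies a weak maximum principle: without body force, the discrete velocity is bounded by a constant times the maximum of its boundary values, whatever their flux. This holds on every Lipschitz polygon or polyhedron in two or three dimensions, convex or not. The flux defect must be distributed with a bounded density, and the mesh must be shape regular with a sufficiently small and slowly varying local size. Quasi-uniformity and nonobtuse angles are not required, and no logarithm appears. The proof also covers conforming Lagrange-type pairs that have a local Fortin operator. It rests on a bound for the $H^{1/2}$ norm of the velocity by the $L^2$ norm of its boundary values. Under the same assumptions we obtain nontangential maximal estimates, a two-sided bound for the effect of boundary quadrature, and uniform convergence for compatible data that are merely continuous.

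## 1. Introduction

This paper concerns the dependence on the boundary datum of finite element solutions of the Stokes problem

$$
-\mu\Delta u+\nabla p=f\ \text{ in }\Omega,\qquad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron, $\mu>0$, and $\int_{\partial\Omega}g\cdot n=0$. A computable approximation $g_h$ of $g$ generally has a nonzero flux $\alpha_h$, and then the discrete system has no solution.

For the lowest-order weak Galerkin (WG) method, Huang and Wang [15] restore consistency by sharing $\alpha_h$ equally among the elements. They give $L^2$-based error bounds involving $|\alpha_h|$ and analyze preconditioned MINRES and GMRES for the modified system. Their error analysis uses quasi-uniform meshes and $H^2$ regularity of the primal and dual problems. It therefore leaves out reentrant corners, local refinement, and rough data such as those of the driven cavity.

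Our aim is to determine how much an arbitrary error in the boundary values, compatible or not, can change the computed velocity at any point. We shall show that for $f=0$,

$$
\|u_h\|_{L^\infty(\Omega)}\le C\max|g_h| \qquad\text{for all } g_h, \tag{1.2}
$$

with $C$ independent of $\mu$ and of the largest and smallest mesh sizes (Theorem 4.2). We assume that $\alpha_h$ is distributed with a bounded density. We also assume that the mesh is shape regular and that its local size is small and has a small Lipschitz constant. Every shape-regular mesh meets this requirement after a bounded number of uniform refinements. The result holds for the WG and Crouzeix–Raviart methods and for conforming Lagrange-type pairs with a local Fortin operator.

Estimates like (1.2) are called weak, or Agmon–Miranda, maximum principles. For the Laplacian on quasi-uniform meshes, see Schatz [18] (polygons), Leykekhman and Li [16] (convex polyhedra), and Li, Qiu, Xie and Yu [17] (isoparametric elements). Results for linear elements on nonconvex polyhedra [12] and on graded meshes [6] use nonobtuseness conditions. For the Stokes system, see [13] (pointwise gradient estimates on convex polyhedra) and [8] ($L^2$ estimates for rough data with compatible approximations on convex domains). We know of no published estimate of the form (1.2) for a Stokes element.

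For the continuous Stokes system on Lipschitz domains, the $L^2$ Dirichlet problem was solved by Fabes, Kenig and Verchota [9], and the three-dimensional maximum principle is due to Shen [20]. From that theory, and from Dahlberg and Kenig [4], we take the strategy of combining an $L^2$ estimate with Hölder decay at the boundary. We also use the compactness method of Avellaneda and Lin [2].

The main new step is the discrete $L^2$ estimate, Theorem 4.1. Galerkin orthogonality gives the residual local cancellation, so that its effect on the $H^{1/2}$ norm is measured by $h^{1/2}$ times an error indicator. Locally, and up to data terms, the indicator is a small fraction of the velocity gradient. An inverse inequality bounds $h^{1/2}$ times that gradient by the $H^{1/2}$ norm again. The powers of $h$ cancel element by element, so neither a global mesh size nor $H^2$ regularity is needed. Consistency enforcement is itself a tool in the proof, since it allows us to cut the datum into pieces with nonzero flux.

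Section 2 describes the schemes. Local estimates are proved in Section 3 and the two stability theorems in Section 4. Section 5 gives applications and examples, and Section 6 concludes.

## 2. Discretization and consistency enforcement

We take $\Omega$ connected with diameter one. We write $\Omega(x,r)=\Omega\cap B(x,r)$, $\|\cdot\|_{x,r}=\|\cdot\|_{L^2(\Omega(x,r))}$, and $\|\cdot\|_D=\|\cdot\|_{L^2(D)}$. The Lipschitz property means that there are $M$ and $r_0\le1$ such that, for each $x\in\overline\Omega$ and in suitable orthogonal coordinates, $\Omega(x,r_0)$ is the part of $B(x,r_0)$ above the graph of an $M$-Lipschitz function.

Let $\mathcal T_h$ be a conforming simplicial mesh with $N$ elements. The diameter $h_K$ of each element is at most $\gamma$ times its inradius. The union of the elements touching $K$ is denoted by $\omega_K$. We call the mesh *$\varepsilon$-slowly varying* if there is a function $h:\overline\Omega\to(0,\varepsilon]$ with

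$$
h_K\le h(x)\le\gamma h_K\quad(x\in K),\qquad |h(x)-h(y)|\le\varepsilon|x-y|. \tag{2.1}
$$

Conditions of this type are familiar in maximum norm analysis [5]. They allow an arbitrary ratio between the largest and smallest elements.

On any shape-regular mesh, let $h_0$ be the piecewise linear function whose value at a vertex is the largest diameter of the adjacent elements. It is Lipschitz, with a constant depending only on $\Omega$ and shape regularity. After $m$ uniform refinements that preserve shape regularity, $C2^{-m}h_0$ satisfies (2.1) with $\varepsilon=O(2^{-m})$ and $\gamma$ independent of $m$.

A WG velocity $v=\{v^\circ,v^\partial\}$ consists of one constant vector per element and one per facet. Its weak gradient lies rowwise in $RT_0(K)$, its weak divergence is constant on $K$, and

$$
(\nabla_wv,\Phi)_K=(v^\partial,\Phi n)_{\partial K}-(v^\circ,\nabla\cdot\Phi)_K\quad\forall\Phi\in RT_0(K)^d,\qquad (\nabla_w\cdot v,1)_K=(v^\partial,n)_{\partial K}.
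$$

Let $g_h=(g_e)$ be arbitrary values on the boundary facets, and put $\alpha_h=\sum_e|e|\,g_e\cdot n_e$. Choose a density $w\in L^\infty(\Omega)$ with $\int_\Omega w=1$. The modified scheme seeks $u_h$ with boundary values $g_h$ and a piecewise constant $p_h$ such that

$$
\mu(\nabla_wu_h,\nabla_wv)-(p_h,\nabla_w\cdot v)=(f,\Lambda_hv),\qquad(\nabla_w\cdot u_h,q)=\alpha_h(w,q) \tag{2.2}
$$

for all $v$ with zero boundary values and all piecewise constant $q$. Here $\Lambda_hv$ is the Raviart–Thomas field with normal components $v^\partial\cdot n$.

The scheme of [15] corresponds to $w|_K=1/(N|K|)$, which is uniformly bounded on quasi-uniform meshes. The choice $w=1/|\Omega|$ is bounded on all meshes.

We first recall the known relation with the Crouzeix–Raviart (CR) element. Let $\tilde v$ be the piecewise affine function that equals $v^\partial$ at the facet barycenters, and let $x_K$ be the barycenter of $K$.

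**Lemma 2.1.** *A solution of (2.2) satisfies $u_h^\circ|_K=\tilde u_h(x_K)$. The equations (2.2) remain true when the weak derivatives of $u_h$ and $v$ are replaced by the elementwise derivatives of $\tilde u_h$ and $\tilde v$.*

*Proof.* Integration by parts gives $\nabla_w\cdot v=\nabla\cdot\tilde v$ and

$$
\nabla_wv=\nabla\tilde v+\frac{d|K|}{\|x-x_K\|_K^2}\,(\tilde v(x_K)-v^\circ)\otimes(x-x_K)\quad\text{on }K.
$$

The two terms are orthogonal in $L^2(K)$. Testing with $v^\partial=0$ shows that the second one vanishes for $u_h$. ∎

It is thus enough to study the CR function. We do so in a setting that includes conforming methods. Write $\nabla_h$ for the elementwise gradient, and let $X_h^0$ consist of the velocities in $X_h$ that vanish at the boundary nodes. A pair $(X_h,Q_h)$ is *admissible* if the following hold.

**(A1)** Either it is the CR pair with piecewise constant pressures, or it is a conforming Lagrange-type pair. In the latter case, each velocity component is continuous and is generated by affine maps from a fixed reference element. The shape functions are polynomials and include $P_1$, the degrees of freedom are point values, and the trace on a facet is determined by the nodes on that facet. The space $Q_h$ consists of all piecewise polynomials of a fixed degree, or of all continuous ones of a fixed positive degree.

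**(A2)** There is a linear map $\Pi:H^1_0(\Omega)^d\to X_h^0$ with $(\nabla_h\cdot\Pi v,q)=(\nabla\cdot v,q)$ for all $q\in Q_h$ and

$$
\|\nabla\Pi v\|_K+h_K^{-1}\|v-\Pi v\|_K\le C\|\nabla v\|_{\omega_K'},
$$

where $\omega_K'$ consists of a fixed number of layers of elements around $K$.

For CR, $\Pi$ is the interpolant that preserves facet means. Such operators also exist for the MINI element [1] and for Taylor–Hood elements under the mesh conditions of [7, 11].

Dividing the pressure by $\mu$, we may take $\mu=1$. A *discrete solution with data $(g_h,k)$* is a pair $(u_h,p_h)\in X_h\times Q_h$ with boundary nodal values $g_h$ such that

$$
(\nabla_hu_h,\nabla_hv)-(p_h,\nabla_h\cdot v)=0\quad\forall v\in X_h^0,\qquad(\nabla_h\cdot u_h,q)=(k,q)\quad\forall q\in Q_h. \tag{2.3}
$$

The flux $\alpha_h=\int_{\partial\Omega}u_h\cdot n$ depends only on $g_h$. By (A2), a solution exists exactly when $\int_\Omega k=\alpha_h$, and its velocity is unique. Consistency enforcement means taking $k=\alpha_hw$. With this choice $u_h$ is a linear function of $g_h$.

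On each boundary facet, let $g^*$ be the largest modulus of the nodal values on that facet. For WG, $g^*=|g_e|$ on $e$.

The next lemma uses the standard construction by averaging and facet bubbles; see, for example, [21].

**Lemma 2.2.** *There is a linear map $E$ from $X_h$ to continuous piecewise polynomials of fixed degree such that $U=Eu_h$ and $F=\nabla U-\nabla_hu_h$ satisfy*

$$
\int_KF=0,\qquad\|F\|_K+h_K^{-1}\|U-u_h\|_K\le C\|\nabla_hu_h\|_{\omega_K}.
$$

*If $K$ does not touch $\partial\Omega$, any constant matrix may be subtracted from $\nabla_hu_h$ on the right. Moreover,*

$$
\|\nabla u_h\|_K\le\|\nabla U\|_K,\qquad\|u_h\|_{L^\infty(K)}\le C\|U\|_{L^\infty(K)}.
$$

*On a boundary facet $e$, $|U|$ is at most $C$ times the maximum of $g^*$ over the boundary facets touching $e$.*

*Proof.* In the conforming case take $U=u_h$. For CR, start with a continuous piecewise linear function. Its value at an interior vertex $z$ is the average of $u_h|_K(z)$ over $K\ni z$. Its value at a boundary vertex is the average of the adjacent $g_e$. Add facet bubbles so that $U$ and $u_h$ have the same facet means.

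Equality of these means gives $\int_KF=0$ and the second display. The elements around a vertex are connected through facets, and $u_h$ is continuous at facet barycenters. Hence $|U-u_h|\le Ch_K\max_{\omega_K}|\nabla_hu_h|$ on $K$, and inverse inequalities give the first estimate. Away from the boundary, $E$ reproduces affine functions. The last assertion follows from the definition. ∎

We need the following facts about the continuous problem.

**Lemma 2.3.** *There is a constant $C_\Omega$ for which (i) and (ii) hold, and (iii) and (iv) are also true.*

*(i) Every weak solution $(V,P)\in H^1\times L^2$ of $-\Delta V+\nabla P=0$, $\nabla\cdot V=0$ in $\Omega$ satisfies $\|V\|_{H^{1/2}(\Omega)}\le C_\Omega\|V\|_{\partial\Omega}$.*

*(ii) The Stokes single layer velocity $\mathcal Sb$ and pressure $\mathcal Pb$ satisfy*

$$
\|\nabla\mathcal Sb\|_{H^{1/2}(\Omega)}+\|\mathcal Pb\|_{H^{1/2}(\Omega)}\le C_\Omega\|b\|_{\partial\Omega}.
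$$

*(iii) Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain. If $(V,P)\in H_0^1(D)^3\times L^2(D)$, $-\Delta V+\nabla P\in L^2$, and $\nabla\cdot V\in L^3$, then $\nabla V\in L^3(D)$.*

*(iv) A bounded velocity that solves the homogeneous Stokes system in $\Omega$ is determined by its nontangential limits almost everywhere on $\partial\Omega$.*

*Proof.* These results belong to the $L^2$ and $W^{1,q}$ theory on Lipschitz domains. See [3, 9], and [14] for all $d\ge2$ and arbitrary topology. ∎

From now on, $a\lesssim b$ means $a\le Cb$. Unless stated otherwise, all constants depend only on $M$, $r_0$, $C_\Omega$, $\gamma$, the reference elements, and the constants in (A2).

## 3. Local estimates for discrete solutions

In this section $(u_h,p_h)$ solves (2.3) for an admissible pair, and $U=Eu_h$. Put $\operatorname{osc}_K\Phi=\inf_c\|\Phi-c\|_{\omega_K}$, where $c$ is constant. Define

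$$
\eta_K=\operatorname{osc}_K\nabla_hu_h+\operatorname{osc}_Kp_h+\|\nabla\cdot u_h-k\|_K+\chi_K\|\nabla_hu_h\|_{\omega_K},
$$

with $\chi_K=1$ if $K$ touches $\partial\Omega$ and $\chi_K=0$ otherwise. Lemma 2.2 gives $\|F\|_K\lesssim\eta_K$. The local size of the data is measured by

$$
\mathcal D(x,r)^2=\|k\|_{x,r}^2+\int_{\partial\Omega\cap B(x,r)}h^{-1}(g^*)^2.
$$

Let $I$ denote nodal interpolation into either space. For smooth $\varphi$, $v\in X_h$ and $q\in Q_h$, we have the usual superapproximation estimates

$$
\|\nabla(\varphi v-I(\varphi v))\|_K\le C_\varphi h_K\|v\|_{H^1(K)},\qquad\|\varphi q-I(\varphi q)\|_K\le C_\varphi h_K\|q\|_K. \tag{3.1}
$$

To see this, replace $\varphi$ by $\varphi-\varphi(x_K)$, which does not change the errors. For the first estimate, split $v$ into its mean and the remainder, and use that $I$ reproduces $P_1$.

**Lemma 3.1.** *There is $\lambda=\lambda(M)\in(0,1/4)$ with the following property. For every $\tau\in(0,1)$ there is $L\ge1/\lambda$ such that, if $x\in\overline\Omega$, $r\le r_0$, and $h\le r/L$ on $\Omega(x,r)$, then*

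$$
\Big(\sum_{K\cap B(x,\lambda r)\ne\emptyset}\eta_K^2\Big)^{1/2}\le\tau\|\nabla U\|_{x,r}+L\,\mathcal D(x,r), \tag{3.2}
$$

$$
\|\nabla U\|_{x,\lambda r}\le\tau\|\nabla U\|_{x,r}+L\big(r^{-1}\|U\|_{x,r}+\mathcal D(x,r)\big), \tag{3.3}
$$

$$
\min_{1/L\le\theta\le\lambda}\theta^{1-d/2}\|\nabla U\|_{x,\theta r}\le\tau\|\nabla U\|_{x,r}+L\,\mathcal D(x,r). \tag{3.4}
$$

*Proof.* Rescale so that $x=0$ and $r=1$, and write $B_t=B(0,t)$. In $B_1$ the domain coincides with $G=\{y_d>\psi(y')\}$, where $\psi$ is $M$-Lipschitz and $\psi(0)\le0$. We may assume $\psi\ge-2$.

*Step 1: the pressure.* Let $c=1/(40(M+1))$ and, for $t\le1$,

$$
D(t)=\{y:\ |y'|<2ct,\ \max(\psi(y'),-2ct)<y_d<t/2\}.
$$

Then $G\cap B_{ct}\subset D(t)\subset G\cap B_t$, and $D(t)$ is star-shaped with respect to a ball of radius $ct$. By Bogovskii's theorem [10, Section III.3], every mean-zero function in $L^2(D(t))$ is the divergence of some $v\in H^1_0(D(t))^d$, with a bound depending only on $M$. For such $v$, (A2) and (2.3) give

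$$
(p_h,\nabla\cdot v)=(\nabla_hu_h,\nabla_h\Pi v). \tag{3.5}
$$

Set $t_1=c/4$, $t_2=ct_1/2$, and $\lambda=t_2/4$. Normalize $p_h$ to have mean zero on $D(1/4)$. For large $L$, (3.5) yields $\|p_h\|_{0,t_1}\lesssim\|\nabla U\|_{0,1}$. Hence the left sides of (3.2)–(3.4) are at most $C(\|\nabla U\|_{0,1}+\mathcal D(0,1))$, with $C$ independent of $L$.

Suppose that one of the three inequalities fails along a sequence of domains, meshes and solutions $(u_n,p_n)$ with $L_n\to\infty$. By the last bound we can normalize $\|\nabla U_n\|_{0,1}=1$, and then $\mathcal D_n(0,1)\to0$. The mesh sizes in $B_1$ tend to zero. We pass to subsequences without relabeling. In particular, $\psi_n$ converges locally uniformly, and $G$ now denotes the epigraph of the limit. All functions and their elementwise derivatives are extended by zero outside their domains.

*Step 2: weak limits.* Let $u_n^0\in X_h^0$ be obtained by setting the boundary nodal values of $u_n$ to zero. Since $\mathcal D_n\to0$, both $u_n-u_n^0$ and $E(u_n-u_n^0)$ tend to zero in the elementwise $H^1$ norm on $B_{3/4}$.

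If $B_{1/2}\not\subset G_n$, then $Eu_n^0$ vanishes on a fixed fraction of $B_{3/4}$, and Poincaré's inequality bounds it in $H^1$. If $B_{1/2}\subset G_n$, subtract a constant from $u_n$ so that $U_n$ has mean zero on $B_{1/2}$. In this case $u_n^0=u_n$ near $\overline{B}_{1/3}$.

In either case $Eu_n^0\rightharpoonup u$ in $H^1(B_{1/3})$, and $u=0$ outside $G$. The fields $\nabla Eu_n^0-\nabla_hu_n^0$ are bounded and have zero element means, so they tend weakly to zero. Therefore

$$
u_n^0\to u,\qquad\nabla_hu_n\rightharpoonup\nabla u,\qquad p_n\rightharpoonup p\qquad\text{in }L^2(B_{t_1}).
$$

Testing (2.3) with interpolants of smooth compactly supported functions shows that $(u,p)$ solves the homogeneous Stokes system in $G\cap B_{t_1}$. Any $H^1$ field with compact support in $B_{t_1}$ that vanishes outside $G$ is a valid test function, as one sees by translating it upward.

*Step 3: strong convergence.* Take $0\le\varphi\in C_c^\infty(B_{t_1})$ with $\varphi=1$ on $B_{3t_1/4}$. Test (2.3) with $I(\varphi u_n^0)$ and $I(\varphi p_n)$. By (3.1), the second test gives $(\nabla_h\cdot u_n,\varphi p_n)\to0$. The first then gives

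$$
\int\varphi|\nabla_hu_n|^2\to-\int\nabla u:(u\otimes\nabla\varphi)+\int p\,u\cdot\nabla\varphi=\int\varphi|\nabla u|^2.
$$

The equality is the limit equation tested with $\varphi u$. Thus $\nabla_hu_n\to\nabla u$ in $L^2(B_{3t_1/4})$.

Next take $0\le\zeta\in C_c^\infty(B_{t_2})$ with $\zeta=1$ on $B_{2\lambda}$. The mean $m_n$ of $\zeta(p_n-p)$ over $D_n(t_1/2)$ tends to zero. Choose a bounded sequence $v_n\in H^1_0(D_n(t_1/2))^d$ with $\nabla\cdot v_n=\zeta(p_n-p)-m_n$ there. Its weak limit $v$ is divergence free and vanishes outside $G\cap B_{t_1/2}$. By (A2) and the argument of Step 2, $\nabla_h\Pi v_n\rightharpoonup\nabla v$. Now (3.5) gives

$$
\int\zeta p_n(p_n-p)=(\nabla_hu_n,\nabla_h\Pi v_n)+o(1)\to(\nabla u,\nabla v)=0.
$$

Hence $p_n\to p$ in $L^2(B_{2\lambda})$.

*Step 4: the contradiction.* Approximate $\nabla u$ and $p$ in $L^2(B_{2\lambda})$ by smooth functions. Since the patches have bounded overlap and shrinking diameters, the oscillation terms on the left of (3.2) tend to zero. The divergence terms tend to zero because $\nabla\cdot u=0$ and $k_n\to0$. The boundary terms are integrals of a strongly convergent sequence over sets whose measures tend to zero. Thus the left side of (3.2) tends to zero, and (3.2) cannot fail.

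It follows that $F_n\to0$, and so $\nabla U_n\to\nabla u$, in $L^2(B_\lambda)$. If (3.3) fails, then $\|U_n\|_{0,1}\to0$. Hence $u=0$ and the left side of (3.3) tends to zero, a contradiction.

Finally, $\nabla u\in L^d(B_\lambda)$. This is clear for $d=2$. For $d=3$, apply Lemma 2.3(iii) to $(\zeta u,\zeta p)$ on $D(t_1/2)$. By Hölder's inequality,

$$
\theta^{1-d/2}\|\nabla u\|_{B_\theta}\le C\|\nabla u\|_{L^d(B_\theta)}\to0\qquad(\theta\to0).
$$

Fix $\theta\le\lambda$ for which the left side is below $\tau/2$. Then (3.4) holds for large $n$. ∎

Iterating this lemma gives decay near a part of the boundary where the datum vanishes. Let

$$
\delta(x)=\operatorname{dist}(x,\partial\Omega)+h(x).
$$

**Lemma 3.2.** *There are $\varepsilon_1,\kappa>0$ such that the following holds on $\varepsilon_1$-slowly varying meshes. Let $x\in\overline\Omega$ and $h(x)\le R\le r_0$, and suppose that $g^*=0$ on $\partial\Omega\cap B(x,8R)$. Put*

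$$
\Psi=R^{-d/2}\|U\|_{x,8R}+R\|k\|_{L^\infty}.
$$

*Let $U_r$ be the mean over $B(x,r)$ of the zero extension of $U$. Then*

$$
r^{1-d/2}\|\nabla U\|_{x,r}+|U(x)-U_r|\lesssim(r/R)^\kappa\Psi\qquad(\lambda h(x)/2\le r\le\lambda R/2), \tag{3.6}
$$

$$
|U(x)|\lesssim\min\{1,\delta(x)/R\}^\kappa\,\Psi. \tag{3.7}
$$

*Proof.* Choose $n_\lambda$ so that any subset of a ball of radius $t$ can be covered by $n_\lambda$ balls of radius $\lambda t/2$ centered in that subset. Apply Lemma 3.1 with $\tau=1/(4n_\lambda)$, and let $\varepsilon_1=1/(4L)$. Then $h\le2R$ on $\Omega(x,8R)$. By Lemma 2.2, $U=0$ on $\partial\Omega\cap B(x,R)$.

We first prove a Caccioppoli inequality. For $y\in\overline\Omega\cap B(x,R)$ let $t(y)=(R-|y-x|)/2$, and put

$$
m=\sup_y\ t(y)\|\nabla U\|_{y,\lambda t(y)}<\infty.
$$

Suppose that $t=t(y)\ge2Lh(y)$. Then $h\le t/L$ on $\Omega(y,t)$, so (3.3) applies. Since $t(y')\ge t/2$ on this set, the covering gives $t\|\nabla U\|_{y,t}\le2n_\lambda m$. Therefore

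$$
t\|\nabla U\|_{y,\lambda t}\le m/2+CR^{d/2}\Psi.
$$

If $t<2Lh(y)$, then $h\ge t/(4L)$ on $\Omega(y,t)$, and an inverse inequality bounds the same quantity by $C\|U\|_{x,8R}$. Hence $m\lesssim R^{d/2}\Psi$. With $\phi(r)=r^{1-d/2}\|\nabla U\|_{x,r}$, the choice $y=x$ gives $\phi(\lambda R/2)\lesssim\Psi$.

Start from $s_0=\lambda R/2$. As long as $s_j\ge2Lh(x)$, (3.4) provides $s_{j+1}\in[s_j/L,s_j/4]$ with

$$
\phi(s_{j+1})\le\tfrac12\phi(s_j)+Cs_j\|k\|_{L^\infty}\le\tfrac12\phi(s_j)+C4^{-j}\Psi.
$$

Thus $\phi(s_j)\lesssim2^{-j}\Psi\lesssim(s_j/R)^\kappa\Psi$, where $\kappa=\log2/\log L$. Every $r$ in the range of (3.6) satisfies $r\le s_j\lesssim r$ for some $j$. This proves the gradient bound.

The zero extension of $U$ belongs to $H^1(B(x,R))$. Poincaré's inequality gives $|U_r-U_{r'}|\lesssim\phi(r)$ for $r/2\le r'\le r$. For $r=\lambda h(x)/2$ we also have $|U(x)-U_r|\lesssim\phi(r)$, by an inverse inequality on $x+\frac\lambda2(K-x)$, where $x\in K$. Summing over dyadic radii completes the proof of (3.6).

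If $2\delta(x)\le\lambda R/2$, take $r=2\delta(x)$. The extension of $U$ vanishes on a fixed fraction of $B(x,r)$, so $|U_r|\lesssim\phi(r)$. Otherwise take $r=\lambda R/2$ and use $|U_r|\lesssim\Psi$. In both cases (3.7) follows from (3.6). ∎

## 4. Stability with respect to the boundary datum

### 4.1. Square integrable data

The following theorem is a discrete form of Lemma 2.3(i).

**Theorem 4.1.** *There is $\varepsilon_2>0$ such that, for an admissible pair on an $\varepsilon_2$-slowly varying mesh, every solution of (2.3) satisfies*

$$
\|Eu_h\|_{H^{1/2}(\Omega)}\lesssim\|g^*\|_{\partial\Omega}+\|k\|_\Omega. \tag{4.1}
$$

*Proof.* Put $\mathcal E^2=\sum_Kh_K\eta_K^2$ and $\sigma=\nabla_hu_h-p_h\mathrm{Id}$.

*Step 1: cancellation in the residual.* Let $I_1$ be the Scott–Zhang operator [19] onto continuous piecewise linear fields, chosen to preserve zero boundary values. Let $J$ be the elementwise mean if $Q_h$ is discontinuous, and the linear Clément interpolant if it is continuous. For all $v\in H^1(\Omega)^d$ and $q\in L^2(\Omega)$ define

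$$
\mathcal R_1(v)=(F,\nabla v)-\sum_K(\nabla\cdot\sigma,v-I_1v)_K+\sum_{e\not\subset\partial\Omega}([\sigma n],v-I_1v)_e,
$$

$$
\mathcal R_2(q)=(\operatorname{tr}F,q)+(\nabla_h\cdot u_h-k,\,q-Jq).
$$

Here $[\sigma n]$ is the sum of the two outward normal traces. By (2.3) and integration by parts,

$$
(\nabla U,\nabla v)-(p_h,\nabla\cdot v)=\mathcal R_1(v)\quad\forall v\in H^1_0(\Omega)^d,\qquad(\nabla\cdot U-k,q)=\mathcal R_2(q). \tag{4.2}
$$

The field $F$ has zero element means, $I_1$ reproduces affine fields, and $J$ reproduces constants. Local approximation and inverse inequalities therefore give, for all $v\in H^1(\Omega)^d$ and $q\in L^2(\Omega)$,

$$
|\mathcal R_1(v)|\lesssim\sum_K\eta_K\operatorname{osc}_K\nabla v,\qquad|\mathcal R_2(q)|\lesssim\sum_K\eta_K\operatorname{osc}_Kq.
$$

By the Hahn–Banach theorem, $\mathcal R_1(v)=(F_1,\nabla v)$ and $\mathcal R_2(q)=(F_2,q)$, where $F_i\in L^2(\Omega)$ and $|(F_i,\Phi)|\lesssim\sum_K\eta_K\operatorname{osc}_K\Phi$ for every $\Phi\in L^2(\Omega)$.

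The double integral form of the $H^{1/2}$ seminorm shows that $(\operatorname{osc}_K\Phi)^2\lesssim h_K|\Phi|^2_{H^{1/2}(\omega_K)}$. By bounded overlap,

$$
|(F_i,\Phi)|\lesssim\mathcal E\,|\Phi|_{H^{1/2}(\Omega)},\qquad i=1,2. \tag{4.3}
$$

*Step 2: comparison with the continuous problem.* Extend $F_1$ and $F_2$ by zero. By (4.3) they have mean zero and norm at most $C\mathcal E$ in $\dot H^{-1/2}(\mathbb R^d)$. Use the Fourier transform to solve

$$
-\Delta Z+\nabla P=-\nabla\cdot F_1,\qquad\nabla\cdot Z=F_2\qquad\text{in }\mathbb R^d.
$$

Then $|\hat Z(\xi)|\lesssim|\xi|^{-1}(|\hat F_1|+|\hat F_2|)$. Hence $Z\in H^1(\mathbb R^d)^d$ and $|Z|_{H^{1/2}(\mathbb R^d)}\lesssim\mathcal E$. The embedding $\dot H^{1/2}\subset L^{2d/(d-1)}$ gives $\|Z\|_{H^{1/2}(\Omega)}\lesssim\mathcal E$.

This norm does not control the trace, which we estimate by duality. For $b\in L^2(\partial\Omega)^d$, test the equation of the single layer with $Z$, and the equation of $Z$ with $\mathcal Sb$. There is no contribution from infinity, because $Z=O(|x|^{-d})$ and $\nabla Z,P=O(|x|^{-d-1})$. We obtain

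$$
\int_{\partial\Omega}Z\cdot b=(F_1,\nabla\mathcal Sb)-(F_2,\mathcal Pb).
$$

By (4.3) and Lemma 2.3(ii), $\|Z\|_{\partial\Omega}\lesssim\mathcal E$.

Let $Y=\nabla\Delta^{-1}(k\mathbf 1_\Omega)$, where $\Delta^{-1}$ is the Newtonian potential. In $\Omega$ we have $\nabla\cdot Y=k$ and $-\Delta Y+\nabla k=0$, and $\|Y\|_{H^1(\Omega)}\lesssim\|k\|_\Omega$. By (4.2), $U-Z-Y$ solves the homogeneous Stokes system with pressure $p_h-P-k$. Lemma 2.2 gives $\|U\|_{\partial\Omega}\lesssim\|g^*\|_{\partial\Omega}$. Lemma 2.3(i) now yields

$$
\|U\|_{H^{1/2}(\Omega)}\le C_1\big(\|g^*\|_{\partial\Omega}+\|k\|_\Omega+\mathcal E\big). \tag{4.4}
$$

*Step 3: absorption.* Given $\tau$, take $L$ from Lemma 3.1. Put $\varepsilon_2=r_0/(8L)$ and $r(x)=2Lh(x)$. On $\overline\Omega\cap B(x,r(x))$, the function $h$ lies between $\frac34h(x)$ and $\frac54h(x)$. Thus (3.2) applies to this ball.

By Vitali's lemma there are points $x_i\in\overline\Omega$ such that the balls $B(x_i,\lambda r(x_i))$ cover $\overline\Omega$ and the balls $B(x_i,\lambda r(x_i)/5)$ are disjoint. The overlap of the balls $B(x_i,r(x_i))$ in $\overline\Omega$ is bounded in terms of $\lambda$ alone. Square (3.2), multiply by $h(x_i)$, and sum. This gives

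$$
\mathcal E^2\lesssim\tau^2\int_\Omega h|\nabla U|^2+L^2\big(\|k\|_\Omega^2+\|g^*\|_{\partial\Omega}^2\big),
$$

with a constant independent of $\tau$ and $L$. The inverse inequality $h_K\|\nabla U\|_K^2\lesssim|U|^2_{H^{1/2}(K)}$ then shows that

$$
\mathcal E\le C_2\tau\|U\|_{H^{1/2}(\Omega)}+C_2L\big(\|k\|_\Omega+\|g^*\|_{\partial\Omega}\big).
$$

Choose $\tau$ with $C_1C_2\tau\le1/2$ and insert this into (4.4). ∎

### 4.2. The weak maximum principle

We can now prove the main result.

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polygon or polyhedron. There are $\varepsilon_0,\kappa,C>0$, depending only on the quantities listed at the end of Section 2, with the following property. Consider an admissible pair on a shape-regular, $\varepsilon_0$-slowly varying mesh. For arbitrary boundary values $g_h$, let $u_h$ solve (2.3) with $k=\alpha_hw$. Then, for every $x\in\overline\Omega$,*

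$$
|u_h(x)|+|Eu_h(x)|\le C\|w\|_{L^\infty}\int_{\delta(x)}^\infty\Big(\frac{\delta(x)}r\Big)^{\kappa}\Big(r^{1-d}\int_{\partial\Omega\cap B(x,r)}(g^*)^2\Big)^{1/2}\frac{dr}r, \tag{4.5}
$$

*where $u_h(x)$ may be taken from any element containing $x$. In particular,*

$$
\|u_h\|_{L^\infty(\Omega)}\le C\|w\|_{L^\infty}\max|g_h|. \tag{4.6}
$$

*The nontangential maximal function $\mathcal Nu_h(y)=\sup\{|u_h(x)|:|x-y|\le2\delta(x)\}$ satisfies*

$$
\|\mathcal Nu_h\|_{L^q(\partial\Omega)}\le C_q\|w\|_{L^\infty}\|g^*\|_{L^q(\partial\Omega)},\qquad2<q\le\infty. \tag{4.7}
$$

*For $f=0$ and every $\mu>0$, these bounds hold for the interior and facet values of the WG solution of (2.2), located at the corresponding barycenters.*

*Proof.* Let $\varepsilon_0=\min(\varepsilon_1,\varepsilon_2,1/8)$. Fix $x$ and put $\rho_j=2^j\delta(x)$. Split $g_h=\sum_{j\ge0}g_j$, where $g_0$ keeps the values at the nodes in $B(x,\rho_0)$ and $g_j$ keeps those in $B(x,\rho_j)\setminus B(x,\rho_{j-1})$. Only indices with $\rho_j\le2$ occur.

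Let $\alpha_j$ be the flux of $g_j$, let $u_j$ be the solution with data $(g_j,\alpha_jw)$, and let $U_j=Eu_j$. By linearity, $U=\sum_jU_j$. We have $|\alpha_j|\lesssim\|g_j^*\|_{\partial\Omega}$ and $\|w\|_{L^\infty}\ge1/|\Omega|\gtrsim1$. Theorem 4.1 and the Sobolev embedding give

$$
\|U_j\|_{L^{2d/(d-1)}(\Omega)}+\|\alpha_jw\|_{L^\infty}\lesssim\|w\|_{L^\infty}\|g_j^*\|_{\partial\Omega}. \tag{4.8}
$$

By (2.1), a facet that contains a node of $B(x,\rho_j)$ has diameter at most $\delta(x)+\rho_j/8$. Consequently

$$
\operatorname{supp}g_j^*\subset B(x,3\rho_j),\qquad\operatorname{dist}(x,\operatorname{supp}g_j^*)+h(x)\ge\rho_j/4.
$$

For $j\ge3$, the second inequality follows from the diameter bound. For $j\le2$, its left side is at least $\delta(x)$.

Put $R=r_0\rho_j/100$. If $R\ge h(x)$, Lemma 3.2 applies to $U_j$. Hölder's inequality gives

$$
R^{-d/2}\|U_j\|_{x,8R}\lesssim R^{(1-d)/2}\|U_j\|_{L^{2d/(d-1)}(\Omega)}.
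$$

Thus (3.7) and (4.8) imply

$$
|U_j(x)|\lesssim\|w\|_{L^\infty}\,2^{-\kappa j}\rho_j^{(1-d)/2}\|g^*\|_{\partial\Omega\cap B(x,3\rho_j)}. \tag{4.9}
$$

If $R<h(x)$, then $2^j\lesssim1$ and $\rho_j$ is comparable to $h(x)$. In this case (4.9) follows from (4.8) and an inverse inequality on an element containing $x$.

The right side of (4.9) is bounded by a constant times the contribution of $3\rho_j<r<6\rho_j$ to the right side of (4.5). Summation proves (4.5) for $U$. The right side of (4.5) changes by at most a constant factor as $x$ moves within an element. Lemma 2.2 therefore gives the bound for $u_h$.

Since $|\partial\Omega\cap B(x,r)|\lesssim r^{d-1}$, (4.6) follows. If $|x-y|\le2\delta(x)$ and $r\ge\delta(x)$, then $B(x,r)\subset B(y,3r)$. Hence

$$
\mathcal Nu_h\lesssim\|w\|_{L^\infty}\big(\mathcal M[(g^*)^2]\big)^{1/2},
$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator on $\partial\Omega$. Its boundedness on $L^{q/2}$ gives (4.7). The assertion about WG follows from Lemma 2.1. ∎

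## 5. Effects of the boundary approximation and of the enforcement

### 5.1. Boundary quadrature and rough data

We first return to the question raised by [15]. Let $\langle g\rangle_e$ be the mean of $g$ over $e$. For a WG function, $\|\cdot\|_\infty$ denotes the largest modulus of its interior and facet values.

**Corollary 5.1.** *Assume the mesh conditions of Theorem 4.2. Let $f\in L^2(\Omega)^d$, and let $g\in L^1(\partial\Omega)^d$ have zero flux. Let $\bar u_h$ solve (2.2) with boundary values $\langle g\rangle_e$, and let $u_h$ solve it with arbitrary values $g_e$. Then*

$$
\max_e|g_e-\langle g\rangle_e|\le\|u_h-\bar u_h\|_\infty\le C\|w\|_{L^\infty}\max_e|g_e-\langle g\rangle_e|. \tag{5.1}
$$

*Proof.* The difference solves (2.2) with $f=0$ and boundary values $g_e-\langle g\rangle_e$. The lower bound is immediate, and the upper bound is (4.6). ∎

No regularity of the exact solution is used. If $g$ is $C^2$ on each closed face of $\Omega$ and $w$ is uniformly bounded, the barycenter rule and the enforcement together change the velocity by $O(\max_Kh_K^2)$ at every point. The defect $\alpha_h$ alone cannot measure this change, since it vanishes for tangential errors.

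**Corollary 5.2.** *Let $f=0$. Let $g$ be bounded with zero flux, and suppose that its set $\Sigma$ of discontinuities has surface measure zero. Take a sequence of meshes and pairs as in Theorem 4.2, with fixed constants, $\max_Kh_K\to0$, and $\|w\|_{L^\infty}$ bounded. Define $g_h$ by sampling $g$ at the boundary nodes.*

*Then the velocities $u_h$ are uniformly bounded. They converge, uniformly on compact subsets of $\overline\Omega\setminus\Sigma$, to the bounded solution of (1.1) with nontangential boundary values $g$. If $g$ is continuous, the convergence is uniform on $\overline\Omega$.*

*Proof.* Boundedness is (4.6). Constants solve (2.3) and have zero flux, so (4.5) applies to $u_h-g(y)$ for each $y\in\partial\Omega\setminus\Sigma$. Let $t$ be small, $|x-y|\le t^2$, and $h\le t^2$. Splitting the integral at $r=t$ gives

$$
|u_h(x)-g(y)|\le C\sup_{\partial\Omega\cap B(y,3t)}|g-g(y)|+Ct^\kappa\sup|g|. \tag{5.2}
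$$

In the interior, (3.6) gives local $H^1$ bounds for $U$. It also gives asymptotic equicontinuity, because the means $U_r$ are $C/r$-Lipschitz in $x$. For CR, the nodal values of $u_h$ are facet means of $U$, so $u_h-U\to0$ locally uniformly.

Every subsequence thus has a further subsequence that converges locally uniformly in $\Omega$ to a bounded function $u$. By (5.2), $u$ attains $g$ continuously on $\partial\Omega\setminus\Sigma$, and the convergence is uniform on compact subsets of $\overline\Omega\setminus\Sigma$.

Dominated convergence gives $\alpha_h\to0$. As in Steps 1 and 2 of Lemma 3.1, the pressures are locally bounded in $L^2$ modulo constants, and $u$ solves the homogeneous Stokes system. By Lemma 2.3(iv), the limit does not depend on the subsequence. ∎

For a driven cavity, convex or not, the convergence is therefore uniform up to the walls away from the rim of the lid. Near the rim, the overshoot stays bounded under any refinement that respects the mesh conditions.

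### 5.2. The choice of the density

Some restriction on $w$ is necessary.

**Proposition 5.3.** *On any mesh, the solution of (2.2) satisfies*

$$
\|u_h\|_\infty\ge\frac{|\alpha_h|}{|\partial K|}\Big|\int_Kw\Big|\qquad\text{for every }K\in\mathcal T_h. \tag{5.3}
$$

*Proof.* Taking $q=\mathbf 1_K$ gives $\alpha_h\int_Kw=\int_{\partial K}u_h^\partial\cdot n$. ∎

*Deleting one equation.* Fixing one pressure value and deleting the continuity equation of the corresponding element $K$ amounts to $w=\mathbf 1_K/|K|$. Take $\Omega=(0,1)^3$, a quasi-uniform mesh of size $h$, and the compatible datum $g=(x_1x_2^2,-x_2^3/3,0)$. The barycenter rule gives

$$
\alpha_h=-\sum_{e\subset\{x_1=1\}}\int_e(x_2-\langle x_2\rangle_e)^2,
$$

so $|\alpha_h|\ge ch^2$. Applying (5.3) to $u_h-\bar u_h$ shows that $\|u_h-\bar u_h\|_\infty\ge c>0$ for all $h$. With the enforcement of [15], the same difference is $O(h^2)$ by (5.1).

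*Equal shares on graded meshes.* Take $w|_K=1/(N|K|)$ and $g_e=n_e$. Then $\max|g_h|=1$, while (5.3) gives

$$
\|u_h\|_\infty\ge\frac{|\partial\Omega|}{N\min_K|\partial K|}.
$$

Fix $\varepsilon$ and consider meshes refined toward $x_0$ with $h(x)=\varepsilon(|x-x_0|+\rho)/2$. They have $N=O(\log(1/\rho))$ elements and $\min_K|\partial K|=O(\rho^{d-1})$. The lower bound tends to infinity as $\rho\to0$, although these meshes are $\varepsilon$-slowly varying.

On graded meshes the shares $\alpha_h/N$ should therefore be replaced by $\alpha_h|K|/|\Omega|$. This changes only the right-hand side of the linear system and keeps it consistent.

## 6. Conclusions

We have studied the lowest-order WG method, and conforming Lagrange-type pairs with a local Fortin operator, for Stokes flow with inexact boundary values. On Lipschitz polygons and polyhedra with shape-regular, sufficiently fine and slowly varying meshes, Theorem 4.1 gives stability for square integrable data. When the flux defect is distributed with a bounded density, Theorem 4.2 gives a weak maximum principle without a logarithm. The pointwise effect of an error in the boundary values is then comparable to the size of that error (Corollary 5.1), and nodal sampling converges for bounded compatible data that are continuous almost everywhere (Corollary 5.2).

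The threshold $\varepsilon_0$ and the exponent $\kappa$ come from a compactness argument and are not explicit. We make no claim for meshes that are only shape regular, or for pointwise values of the pressure.

## References

1. D. N. Arnold, F. Brezzi, M. Fortin, A stable finite element for the Stokes equations, *Calcolo* 21 (1984).
2. M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* 40 (1987).
3. R. M. Brown, Z. Shen, Estimates for the Stokes operator in Lipschitz domains, *Indiana Univ. Math. J.* 44 (1995).
4. B. E. J. Dahlberg, C. E. Kenig, $L^p$ estimates for the three-dimensional systems of elastostatics on Lipschitz domains, in *Analysis and Partial Differential Equations*, Dekker, 1990.
5. A. Demlow, D. Leykekhman, A. H. Schatz, L. B. Wahlbin, Best approximation property in the $W^1_\infty$ norm for finite element methods on graded meshes, *Math. Comp.* 81 (2012).
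6. L. Diening, T. Scharle, E. Süli, Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations, arXiv:2004.09341.
7. L. Diening, J. Storn, T. Tscherpel, Fortin operator for the Taylor–Hood element, *Numer. Math.* 150 (2022).
8. R. G. Durán, L. Gastaldi, A. L. Lombardi, Analysis of finite element approximations of Stokes equations with non-smooth data, arXiv:1912.04962.
9. E. B. Fabes, C. E. Kenig, G. C. Verchota, The Dirichlet problem for the Stokes system on Lipschitz domains, *Duke Math. J.* 57 (1988).
10. G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, 2011.
11. V. Girault, L. R. Scott, A quasi-local interpolation operator preserving the discrete divergence, *Calcolo* 40 (2003).
12. H. Gao, W. Qiu, The pointwise stabilities of piecewise linear finite element method on non-obtuse tetrahedral meshes of nonconvex polyhedra, arXiv:2103.05223.
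13. J. Guzmán, D. Leykekhman, Pointwise error estimates of finite element approximations to the Stokes problem on convex polyhedra, *Math. Comp.* 81 (2012).
14. M. Mitrea, M. Wright, *Boundary Value Problems for the Stokes System in Arbitrary Lipschitz Domains*, Astérisque 344, 2012.
15. W. Huang, Z. Wang, Consistency enforcement for the iterative solution of weak Galerkin finite element approximation of Stokes flow, arXiv:2412.09865.
16. D. Leykekhman, B. Li, Weak discrete maximum principle of finite element methods in convex polyhedra, *Math. Comp.* 90 (2021).
17. B. Li, W. Qiu, Y. Xie, W. Yu, Weak discrete maximum principle of isoparametric finite element methods in curvilinear polyhedra, arXiv:2303.09143.
18. A. H. Schatz, A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I, *Math. Comp.* 34 (1980).
19. L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, *Math. Comp.* 54 (1990).
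20. Z. Shen, A note on the Dirichlet problem for the Stokes system in Lipschitz domains, *Proc. Amer. Math. Soc.* 123 (1995).
21. R. Verfürth, P. Zanotti, A quasi-optimal Crouzeix–Raviart discretization of the Stokes equations, arXiv:1812.04889.
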